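# When wild trimming mixes well separated normal groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Wild trimming fits one normal population to a small fraction of the data, in the hope that each stable fit isolates one group. We ask which sets of groups a stable fit can mix. We study the local minima of the population Minimum Covariance Determinant objective at a $v$-variate normal mixture with centres in general position, letting the separation grow at a fixed trimming level. If the retained fraction is small enough, a local minimum can draw on $k$ groups only when $k\le v$ and $(k-2)(v-k+1)\le4$, whatever the weights and covariance matrices. Every such $(k,v)$ occurs. For $v\ge2$, a mixed pair survives arbitrarily heavy trimming when two projected peak densities agree within an explicit factor, which in the plane is the golden ratio. For $K$ groups with equal weights and covariance matrices we count the local minima exactly at all retained fractions up to $1/(2K)$, except finitely many. In large samples, a Forward Search that comes close to a curve of nondegenerate local minima follows it.

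**Key words:** Forward Search; Local Minima; MCD; Number of Groups; Robust Clustering

## 1 Introduction

Cerioli et al. (2019) propose to cluster multivariate data by fitting one population at a time, with a trimming level $\alpha$ that may be far above $0.5$. They call this *wild trimming*. Forward Searches are run from many small subsets and settle on a few trajectories, from which the groups are read off (see also Atkinson et al., 2004, 2006). The method leads to a basic question. If the groups are far apart and the trimming is heavy, must a stable fit belong to a single group? If not, which sets of groups can it mix?

We consider the mixture

$$G_\Delta=\sum_{j=1}^K\pi_jN_v(\Delta\mu_j,\Sigma_j),\qquad \pi_j>0,\quad\sum_j\pi_j=1,\tag{1}$$

with positive definite $\Sigma_j$. The $\mu_j$ are in general position: any $v+1$ or fewer are affinely independent. We write $\gamma=1-\alpha$ for the retained fraction. Throughout, $\gamma$ is fixed before the separation $\Delta$ tends to infinity. A local minimum of the Minimum Covariance Determinant (MCD) objective that draws on several groups will be called a *bridge*. Its ellipsoid is long in the directions joining those groups and thin in the others.

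Our first result is that, for small $\gamma$, a bridge over $k$ groups requires $k\le v$ and

$$(k-2)\,d\le4,\qquad d=v-k+1.\tag{2}$$

Pairs always satisfy (2), and for $v\ge7$ no larger set does. With $k\ge3$ the strict inequality has five solutions,

$$(k,v)=(3,3),\ (3,4),\ (3,5),\ (4,4),\ (5,5),$$

and each occurs for an open set of mixtures. Equality holds at $(3,6)$, $(4,5)$ and $(6,6)$. These three cases occur for equal groups, but they require an exact balance between the groups. The symbols $\{k,d+2\}$ in the two lists are those of the five Platonic solids and the three regular tilings of the plane. We know of no geometric reason for this coincidence.

We also find the sharp imbalance beyond which two groups cannot be bridged at small $\gamma$. For equal groups and $\gamma\le1/(2K)$ we determine all local minima, outside finitely many threshold values of $\gamma$.

The theory of the MCD mostly concerns its global minimizer (Butler et al., 1993; Cator and Lopuhaä, 2010, 2012), as does the recent analysis of Li and Jin (2026) under point contamination. The asymptotic theory of the Forward Search assumes one population and a good start (Cerioli et al., 2014; Johansen and Nielsen, 2016). Hennig (2005) uses fixed points of a related iteration, with a fixed distance cut-off, to define clusters.

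The closest structural results concern untrimmed fits with several components. Jin et al. (2016) construct bad local maxima of mixture likelihoods. Qian et al. (2022) and Chen et al. (2024) show that spurious solutions involve one centre fitting several groups. Those results have no trimming and no fitted covariance matrix, and it is the interaction of these two that produces (2). Our reduction to a function on a simplex is similar in spirit to that of Ray and Lindsay (2005) for the modes of a mixture.

In §2 we define the objective and relate its local minima to the Forward Search. In §3 we derive a limit model. Arbitrary groups are treated in §4 and equal groups in §5. We close with some remarks in §6.

## 2 Stable fits under trimming

### 2.1 The MCD objective

We absorb location into scatter by writing $\tilde x=(1,x')'$, a device used by Kent and Tyler (1991). For a symmetric matrix $\Psi$ of order $v+1$, put $Q_\Psi=\tilde x'\Psi\tilde x$. Given a distribution $G$ and a positive definite $A$, define $T=T(A)$ by $G(Q_A\le T)=\gamma$. Let $E_A=\{Q_A\le T\}$ and

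$$M(A)=\frac1\gamma\int_{E_A}\tilde x\tilde x'\,dG,\qquad L(A)=-\log\det A+\operatorname{tr}\{AM(A)\}.$$

If $Q_A=c+(x-\mu)'\Sigma^{-1}(x-\mu)$, then

$$L(A)=c-\log c+\log\det\Sigma+\frac1\gamma\int_{E_A}(x-\mu)'\Sigma^{-1}(x-\mu)\,dG.$$

So the local minima of $L$ have $c=1$ and are the local maxima of the trimmed normal likelihood. The global minima give the MCD functionals (compare Hadi and Luceño, 1997). An invertible linear change of $\tilde x$ alters $L$ only by a constant. We always have

$$L(A)\ge\log\det M(A)+v+1.\tag{3}$$

Define a measure $\nu$ on the boundary of $E_A$ by $\int h\,d\nu=\gamma^{-1}\partial_T\int_{Q_A\le T}h\,dG$. The following is a variational form of the derivative calculation of Cator and Lopuhaä (2010).

**Proposition 1** *If $G$ has a smooth positive density, then $L$ is smooth. Its gradient is $M(A)-A^{-1}$ and its Hessian is $H_0-H_1$, where*

$$H_0(\Psi)=\operatorname{tr}(A^{-1}\Psi A^{-1}\Psi),\qquad H_1(\Psi)=\min_c\int(Q_\Psi-c)^2\,d\nu .$$

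*Proof.* Let $\Phi(A,T)=\int(T-Q_A)_+\,dG$. Then

$$\gamma\operatorname{tr}\{AM(A)\}=\max_T\{\gamma T-\Phi(A,T)\}.$$

Mapping the ellipsoid onto the unit ball shows that $\Phi$ is smooth. Its first two derivatives in the direction $(\Psi,c)$ are $\int_{E_A}(c-Q_\Psi)\,dG$ and $\gamma\int(c-Q_\Psi)^2\,d\nu$. Since $\partial_T^2\Phi>0$, we can eliminate $T$ by the implicit function theorem. The term $-\log\det A$ contributes $-A^{-1}$ and $H_0$. □

Critical points are therefore the fixed points of the population version of the concentration step of Rousseeuw and Van Driessen (1999). We call a local minimum *nondegenerate* if its Hessian is positive definite. Under (1), the *share* $p_j(A)$ of group $j$ is $\pi_j/\gamma$ times the probability that this group gives to $E_A$. The shares sum to one.

### 2.2 The Forward Search

Take $n$ independent observations from $G$. Let $M_m$ be the average of $\tilde x_i\tilde x_i'$ over the fitting subset of size $m$. Then $Q_{M_m^{-1}}-1$ is the squared Mahalanobis distance from that subset, without consistency factor. The next subset consists of the $m+1$ observations with the smallest distances. Let $d^2_{\min}(m)$ be the smallest squared distance outside the current subset.

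**Proposition 2** *Fix a mixture (1) and a continuous curve $A(\gamma)$, $\gamma\in[\gamma_1,\gamma_2]\subset(0,1)$, of nondegenerate local minima. There is $r>0$ such that, for every $\gamma'\in(\gamma_1,\gamma_2)$, almost surely*

$$\max_{\gamma'n\le m\le\gamma_2n}\|M_m-A(m/n)^{-1}\|\to0,$$

*uniformly over all searches with $\|M_{\lceil\gamma_1n\rceil}-A(\gamma_1)^{-1}\|\le r$. In the same sense, the group proportions in the subset approach the shares, and $d^2_{\min}(m)$ approaches $T(A(m/n))-1$.*

*Proof.* We use a contraction argument, as Johansen and Nielsen (2016) do in regression. By Proposition 1, the map $A^{-1}\mapsto M(A)$ has derivative $H_1H_0^{-1}$. On the curve this operator is self-adjoint for the inner product defined by $H_0^{-1}$, with eigenvalues in $[0,1)$. By compactness, in the corresponding norms the map contracts a ball of fixed radius around $A(\gamma)^{-1}$ by a fixed factor smaller than one.

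Ellipsoids form a Vapnik–Chervonenkis class. The sample quantiles, trimmed moments and group proportions thus converge almost surely, uniformly over $\gamma\in[\gamma_1,\gamma_2]$ and compact sets of matrices. The curve and the norms are continuous in $\gamma$. Hence the errors satisfy $e_{m+1}\le\beta e_m+o(1)$ while they remain in the ball, with $\beta<1$ and a uniform remainder. Induction proves the first claim, and the claim on proportions follows.

Finally, $d^2_{\min}(m)$ is at most the $(m+1)$th ordered distance. It is at least the $m$th ordered distance of the previous step, up to $o(1)$. Both approach $T-1$. □

## 3 A limit model for well separated groups

Write $L_\Delta$ for the objective under (1). Fix a set $J$ of $k\le v$ groups and put $d=v-k+1$. Let $B$ be a $d\times v$ matrix with orthonormal rows, orthogonal to all $\mu_i-\mu_j$ with $i,j\in J$. Define

$$S_j=B\Sigma_jB',\qquad\rho_j=\pi_j(\det S_j)^{-1/2},\qquad j\in J.\tag{4}$$

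Up to a common constant, $\rho_j$ is the peak density of the weighted group $j$ after projecting out the directions that join the groups in $J$.

Choose $j_0\in J$ and an affine map $\lambda:\mathbb R^v\to\mathbb R^k$ whose coordinates sum to one and which sends $\mu_j$ to the basis vector $e_j$, $j\in J$. The coordinates

$$y=\lambda(x/\Delta),\qquad z=B(x-\Delta\mu_{j_0})\tag{5}$$

are an invertible linear function of $\tilde x$. Group $j\in J$ becomes $(e_j+\xi/\Delta,z)$, where $(\xi,z)$ has a fixed normal law and $z\sim N_d(0,S_j)$. By general position, the other groups move to infinity in $z$. The limit is the measure

$$G_J=\sum_{j\in J}\pi_j\,\delta_{e_j}\otimes N_d(0,S_j).$$

For $\gamma<\sum_{j\in J}\pi_j$, let $L_J$ be its objective. The quantities $T$, $M$ and $p_j$ are continuous in $A$. We call $\{z:Q_A(e_j,z)\le T\}$ the $j$th *section*, and we call $A$ *full* if all $k$ shares are positive. Proposition 1 holds for $G_J$ near a full $A$, with the same proof applied to each section.

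**Proposition 3** *In the coordinates (5), $L_\Delta\to L_J$ and the shares converge, locally uniformly in $(A,\gamma)$. Near a full $A$, the first two derivatives also converge uniformly.*

*Proof.* The image of $G_\Delta$ converges vaguely to $G_J$. The ellipsoids are bounded and have $G_J$-null boundaries, which gives the first claim.

For the second claim it suffices to treat $\Phi$. Multiply the density of group $j\in J$ by a smooth cut-off in $y$ that equals one near $e_j$. Choose its support so small that the sections over it have nonempty interior, for all $(A,T)$ near the given pair. Substitute $y=e_j+\xi/\Delta$, map each section onto the unit ball, and differentiate under the integral. Dominated convergence in $\xi$ gives the $j$th term of the limit, together with its derivatives.

The remaining part of $G_\Delta$ has a density on the hyperplane $\sum y_j=1$. On compact sets, this density and each of its derivatives are bounded by a power of $\Delta$ times $e^{-c\Delta^2}$. Mapping the whole ellipsoid onto the unit ball shows that its contribution vanishes with its derivatives. □

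**Proposition 4** *Fix $\gamma<\min_j\pi_j$ and a sequence of local minima of $L_\Delta$ with $\Delta\to\infty$. Along a subsequence there is a set $J$, with $|J|\le v$, such that the shares outside $J$ vanish and the minima converge in the coordinates (5). The limit is a full critical point of $L_J$ with positive semidefinite Hessian.*

*Proof.* We first bound $T$. The law $G_\Delta(\cdot\mid E_A)$ has uniformly bounded marginal densities, so its covariance matrix is at least $cI$. Since $A^{-1}=M(A)$, the function $Q_A^{1/2}$ is uniformly Lipschitz in $x$. The mean of $Q_A$ on $E_A$ is $v+1$, so some group $j$ gives probability at least $\gamma/2$ to $\{Q_A\le2v+2\}$. It follows that $Q_A$ is bounded at the centre of that group. For a fixed large $C$, the group then gives probability more than $\gamma/\pi_j$ to $\{Q_A\le C\}$. Hence $T\le C$.

Pass to a subsequence along which the shares converge, and let $J$ collect the groups with positive limits. Split $M(A)=M_{\rm in}+M_{\rm out}$ according to whether a group is in $J$. Then $\operatorname{tr}(AM_{\rm out})\le T\sum_{j\notin J}p_j\to0$, so

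$$(1-o(1))A^{-1}\le M_{\rm in}\le A^{-1}.$$

Suppose $|J|\le v$. In the coordinates (5), $M_{\rm in}$ is bounded above. It is also bounded below by a positive multiple of $I$, because each group in $J$ contributes a fixed positive mass near $y=e_j$, with a bounded density in $z$. So $A$ has a positive definite limit point, and Proposition 3 gives the conclusion.

Suppose $|J|\ge v+1$, and use the coordinates $x/\Delta$. By general position $M_{\rm in}$ is again bounded above and below, so we may assume that $A$ converges. For $j\in J$, let $h_j(s)$ be the probability under group $j$ that $Q_A\le s$ and $|x/\Delta-\mu_j|\le\varepsilon$. This function is log-concave, since marginals of log-concave functions are log-concave (Prékopa, 1973).

The value $h_j(T)$ tends to a limit in $(0,1)$, because $\gamma<\pi_j$. The group concentrates at $\mu_j$, so $h_j(T+\eta)\to1$ for every $\eta>0$. By log-concavity, the right derivative of $h_j$ at $T$ tends to infinity. Thus $\nu$ gives unbounded mass to every neighbourhood of each $\mu_j$, $j\in J$. Take $Q_\Psi$ to be a linear function that separates two of these points. Then $H_1(\Psi)\to\infty$ while $H_0(\Psi)$ stays bounded, which is impossible at a local minimum. □

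The next result reduces stability to a quadratic form in the shares.

**Proposition 5** *At a full critical point of $L_J$, we have $A^{-1}=\operatorname{diag}\{(p_j)_{j\in J},V\}$ for some $d\times d$ matrix $V$. Transform $z$ linearly so that $V=I$. The sections are then the balls $|z|^2\le t_j$, with $t_j=T-1/p_j$. Let $\omega_j$ be the $\nu$-mass of the $j$th sphere, and define*

$$D(\delta)=\sum_j\Big(\frac1{\omega_j}-\frac1{p_j^2}\Big)\delta_j^2-\frac1d\Big(\sum_jt_j\delta_j\Big)^2,\qquad\sum_j\delta_j=0.\tag{6}$$

*(a) If the Hessian is positive semidefinite, so is $D$.*

*(b) If all $S_j$ equal $S$, then $V$ is proportional to $S$, and the Hessian is positive definite if and only if $D$ is.*

*Proof.* Let $m_j$ and $V_j$ be the conditional mean and covariance matrix on section $j$, and put $V=\sum p_jV_j$. Block inversion of $M(A)$ gives

$$Q_A(e_j,z)=1/p_j+(z-m_j)'V^{-1}(z-m_j).$$

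So each section is symmetric about its own mean. Put $w=z-m_j$ and $a=S_j^{-1}m_j$. Integrating over the section,

$$0=\int(a'w)e^{-a'w}e^{-w'S_j^{-1}w/2}\,dw=-\int(a'w)\sinh(a'w)e^{-w'S_j^{-1}w/2}\,dw.$$

Hence $m_j=0$, which proves the first statements.

Take $\Psi=\operatorname{diag}\{(a_j),a_0I\}$. Then $H_0=\sum p_j^2a_j^2+da_0^2$ and

$$H_1=\min_c\sum\omega_j(a_j+a_0t_j-c)^2=\max_{\sum\delta_j=0}\sum\{2\delta_j(a_j+a_0t_j)-\delta_j^2/\omega_j\}.$$

Consider the form

$$\sum p_j^2a_j^2+da_0^2-2\sum\delta_j(a_j+a_0t_j)+\sum\delta_j^2/\omega_j.$$

Minimizing it over $\delta$ gives $H_0-H_1$, and minimizing it over $(a_j)$ and $a_0$ gives $D$. Both are Schur complements of positive definite blocks. So one is positive definite, or semidefinite, exactly when the other is. This proves (a).

For (b), rotate $z$ so that $V=I$ and $S$ is diagonal. If $S_{11}>S_{22}$, exchanging $z_1$ and $z_2$ shows that $z_1^2$ has a larger conditional mean than $z_2^2$ on every centred ball. This contradicts $V=I$. So $S$ is scalar and $\nu$ is uniform on each sphere.

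A general $\Psi$ has three further parts: off-diagonal entries $a_{ij}$ in the $y$ block, rows $b_j$ in the $(y,z)$ block, and a traceless matrix $C$ in the $z$ block. By spherical symmetry there are no cross terms. These parts add to the Hessian

$$\sum_{i\ne j}p_ip_ja_{ij}^2+2\sum_j\Big(p_j-\frac{2\omega_jt_j}d\Big)|b_j|^2+\Big(1-\frac{2\sum_j\omega_jt_j^2}{d(d+2)}\Big)\operatorname{tr}C^2.$$

The normal density inside a ball exceeds its boundary value. Writing $\mathbb E_j$ for the conditional mean on section $j$, we get $p_j>2\omega_jt_j/d$ and $p_j\mathbb E_j|z|^2>2\omega_jt_j^2/(d+2)$. Since $\sum p_j\mathbb E_j|z|^2=d$, all the coefficients are positive. □

## 4 Which groups can be bridged

We say that $J$ is *present* at $\gamma$ if, for all large $\Delta$, there are local minima whose shares stay bounded away from zero on $J$ and tend to zero outside $J$. It is *absent* if no sequence of local minima with $\Delta\to\infty$ behaves in this way.

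For $|J|=k\le v$, define on the open simplex

$$W(p)=\sum_{j\in J}\log p_j+d\log\sum_{j\in J}p_j(p_j/\rho_j)^{2/d},\qquad t_j(p)=\frac{(d+2)(p_j/\rho_j)^{2/d}}{\sum_ip_i(p_i/\rho_i)^{2/d}}.$$

We have $\partial W/\partial p_j=1/p_j+t_j(p)$ and $\sum p_jt_j(p)=d+2$. Hence $p$ is critical exactly when

$$1/p_j+t_j(p)=v+3\qquad\text{for all }j\in J.\tag{7}$$

A second differentiation shows that the Hessian of $W$ is the form (6), with $t_j=t_j(p)$ and $\omega_j=dp_j/(2t_j)$.

**Proposition 6** *The following hold for all sufficiently small $\gamma$.*

*(a) If $W$ has a strict local minimum, then $J$ is present.*

*(b) If $W$ has no critical point with positive semidefinite Hessian, then $J$ is absent.*

*Proof.* (a) Let $A$ be full for $G_J$, with shares $p$. Then $\det M(A)=(\prod p_j)\det V$, where $V=\sum p_jV_j$ as above. The conditional density on section $j$ is at most $(2\pi)^{-d/2}\rho_j/(\gamma p_j)$. This is the uniform density on a ball of squared radius $r_j^2=\chi\,(p_j/\rho_j)^{2/d}$, where $\chi$ is a constant times $\gamma^{2/d}$.

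Among densities with this bound, the uniform law on the ball has the smallest second moment. Applying this after a map of determinant one gives $\operatorname{tr}(CV_j)\ge dr_j^2/(d+2)$ for every positive definite $C$ with $\det C=1$. The choice $C=(\det V)^{1/d}V^{-1}$ yields

$$(\det V)^{1/d}\ge s(p):=\frac{\sum p_jr_j^2}{d+2}.$$

By (3),

$$L_J(A)\ge W(p(A))+\ell,\qquad\ell=d\log\{\chi/(d+2)\}+v+1.\tag{8}$$

Let $p^*$ be the strict local minimum and put $A^*=\operatorname{diag}\{(1/p_j^*),I/s(p^*)\}$. As $\gamma\to0$, the densities become constant on the sections of $A^*$ at any bounded level $T$. The mass of section $j$ is asymptotic to

$$\gamma p_j^*\{(T-1/p_j^*)_+/t_j(p^*)\}^{d/2}.$$

By (7), $T(A^*)\to v+3$ and $p(A^*)\to p^*$. Also $\operatorname{tr}\{A^*M(A^*)\}\to k+d=v+1$. Thus $L_J(A^*)=W(p^*)+\ell+o(1)$.

Choose $\eta>0$ and a closed ball $\mathcal B$ around $p^*$ in the open simplex, with $W\ge W(p^*)+3\eta$ on its boundary. Fix $\gamma$ so small that $p(A^*)\in\mathcal B$ and $L_J(A^*)<W(p^*)+\ell+\eta$. Let

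$$\mathcal K=\{A:\ p(A)\in\mathcal B,\ \ L_J(A)\le W(p^*)+\ell+2\eta\}.$$

When $p(A)\in\mathcal B$, the matrix $M(A)$ is bounded and its determinant is bounded below. So $L_J(A)\ge-\log\det A+c\operatorname{tr}A$ with $c>0$, and $\mathcal K$ is compact.

By (8), no $A\in\mathcal K$ has $p(A)$ on the boundary of $\mathcal B$. Hence $L_J=W(p^*)+\ell+2\eta$ on the boundary of $\mathcal K$. By Proposition 3, for large $\Delta$ the minimum of $L_\Delta$ over $\mathcal K$ is interior, and it has the required shares.

(b) Suppose that $J$ is not absent along a sequence $\gamma\to0$. Propositions 4 and 5 give full critical points with $D\ge0$. Take $V=I$ and let $P_j$ be the precision matrix of group $j$ in these coordinates. Then $P_i\le CP_j$ for all $i,j$, with $C$ fixed. We show that $P_j\to0$.

Let $g_j$ be the density of group $j$, let $e$ be a unit vector, and put $\theta=\sum p_jt_j-d-2$. Apply the divergence theorem to $(t_j-|z|^2)(e'z)\,g_j(z)\,e$ on each ball and add the results. This gives

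$$\theta=\sum_jp_j\mathbb E_j\{(t_j-|z|^2)(e'z)(e'P_jz)\}.\tag{9}$$

The same theorem applied to $g_j(z)z$ gives $\mathbb E_j(z'P_jz)\le d$.

Let $t=\max t_j$. The group attaining this maximum has the largest share, so $t\le k(\theta+d+2)$. Its ball has vanishing probability, so the smallest eigenvalue of $tP_j$ tends to zero for that group. We can therefore choose $e$ with $t\,e'P_je\to0$ for all $j$. By (9) and the Cauchy–Schwarz inequality, $\theta=o(t)$. Hence $t$ is bounded and $\theta\to0$.

Now sum (9) over an orthonormal basis:

$$d\,\theta=\sum_jp_j\mathbb E_j\{(t_j-|z|^2)z'P_jz\}\ge\frac2{d+4}\sum_jp_jt_j\mathbb E_j(z'P_jz).$$

To see the inequality, condition on the direction of $z$. The size-biased law of $|z|^2$ has a density on $[0,t_j]$ proportional to $s^{d/2}$ times a decreasing function. Its mean is thus at most $t_j(d+2)/(d+4)$.

For each $i$, splitting the sum according to whether $t_j\ge1/2$ now gives

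$$\|P_i\|\le\operatorname{tr}P_i=\sum_jp_j\mathbb E_j(z'P_iz)\le o(1)+\|P_i\|/2.$$

So $P_i\to0$, and the densities become constant on the balls, in the ratios $\rho_j$. Moreover $T=k+\sum p_jt_j\to v+3$ and $p_j\ge1/T$. Along a subsequence, the shares converge to an interior point $p$, with $t_j\to t_j(p)$ and $\omega_j\to dp_j/\{2t_j(p)\}$. Then $p$ satisfies (7) and $D$ converges to the Hessian of $W$, which must be positive semidefinite. This is a contradiction. □

**Theorem 1** *For every mixture (1) there is $\gamma_0>0$ such that the following hold for all $\gamma<\gamma_0$. Let $|J|=k$ and $d=v-k+1$, and for $k\le v$ define $\rho_j$ by (4).*

*(i) $J$ is present if $k=1$ and absent if $k>v$.*

*(ii) For $k\le v$, $J$ is absent if $(k-2)d>4$. It is also absent if $(k-2)d=4$ and the $\rho_j$ are not all equal.*

*(iii) For $k\le v$ and $(k-2)d<4$, $J$ is present if all ratios $\rho_i/\rho_j$ lie in a neighbourhood of one that depends only on $k$ and $v$.*

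*(iv) For $v\ge2$, a pair with $\rho_i\ge\rho_j$ is present if $\rho_i/\rho_j<R_v$ and absent if $\rho_i/\rho_j>R_v$, where*

$$R_v=\Big(\frac{a+1}{a-1}\Big)^{v}\Big(\frac{a-2}{a+2}\Big)^{(v-1)/2},\qquad a=\sqrt{v+3}.$$

*Proof.* There are finitely many sets $J$, so one $\gamma_0<\min\pi_j$ serves for all of them in Proposition 6. Part (i) follows from Proposition 6(a), where the simplex is a single point, and from Proposition 4.

At a critical point, substituting (7) shows that $d$ times the Hessian of $W$ is

$$\sum_jc_j\frac{\delta_j^2}{p_j^2}-\Big(\sum_j\frac{\delta_j}{p_j}\Big)^2,\qquad c_j=2(v+3)p_j-(d+2).\tag{10}$$

The coefficients have a sum that does not depend on $p$:

$$\sum_jc_j=4-(k-2)d.$$

Suppose that this sum is not positive. Order the groups so that $p_1\le p_2\le\cdots$. Then $c_1\le0$ and $c_1+c_2\le0$. At $\delta=e_1-e_2$, the form (10) is at most

$$(c_1+c_2)/p_2^2-(1/p_1-1/p_2)^2.$$

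This is negative unless $c_1=c_2=0$. In that case all $c_j$ vanish, so $(k-2)d=4$ and $p$ is uniform. By (7), the $\rho_j$ are then equal. Proposition 6(b) gives (ii).

If the $\rho_j$ are equal, the uniform $p$ is critical and (10) equals $k\{4-(k-2)d\}|\delta|^2$. When the coefficient is positive, this local minimum persists under small changes of the ratios. Proposition 6(a) gives (iii).

For a pair put $x=p_1/p_2$. Condition (7) is equivalent to

$$\frac{\rho_1}{\rho_2}=\varphi(x):=x\Big(\frac{v+2-x}{v+2-1/x}\Big)^{(v-1)/2},\qquad\frac1{v+2}<x<v+2.$$

At $\delta=(1,-1)$ the form (10) equals $(p_1p_2)^{-1}\psi(x)$, where

$$\psi(x)=2(v+4)-(v+2)(x+1/x).$$

Direct differentiation gives

$$\frac{\varphi'(x)}{\varphi(x)}=\frac{(v+1)\,\psi(x)}{2(v+2-x)\{(v+2)x-1\}}.$$

The function $\psi$ is nonnegative exactly on $[1/x_v,x_v]$, where $x_v=(a+1)/(a-1)$, and it is positive inside this interval. On this interval $\varphi$ increases from $1/R_v$ to $\varphi(x_v)=R_v$. Proposition 6 gives (iv). □

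We have $R_2=(1+\sqrt5)/2$, $R_3\approx1.36$, $R_4\approx1.25$ and $R_5\approx1.18$. In the plane, $\rho_j$ is the weight of group $j$ divided by its standard deviation across the line joining the two centres.

For $3\le k\le v$ we have $(k-2)(v-k+1)\ge v-2$. So when $v\ge7$ and $\gamma<\gamma_0$, every local minimum takes all but a vanishing fraction of its mass from at most two groups.

## 5 Bridges between equal groups

### 5.1 An exact count

Now let $\pi_j=1/K$ and $\Sigma_j=\Sigma$ for all $j$. Write $F_d$ and $f_d$ for the distribution function and density of $\chi^2_d$, and let $q=F_d^{-1}$. Define

$$\kappa_d(u)=\frac{u^2q'(u)}{F_{d+2}(q(u))},\qquad0<u<1.$$

**Proposition 7** *The function $\kappa_d$ increases strictly from $2+4/d$ to infinity. Moreover, for $0<x<y\le1/2$,*

$$q'(x)+q'(y)<\Big(\frac xy+\frac yx\Big)\frac{q(y)-q(x)}{y-x}.\tag{11}$$

*Proof.* Put $t=q(u)$, $b=d/2$ and

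$$\Lambda=\frac{F_d(t)}{tf_d(t)}=\int_0^1w^{b-1}e^{t(1-w)/2}\,dw.$$

This increases with $t$ from $1/b$ to infinity. For $X\sim\chi_d^2$ we have $\kappa_d=d\Lambda/\mathbb E(X/t\mid X\le t)$. The conditional law of $X/t$ has density proportional to $w^{b-1}e^{-tw/2}$ on $[0,1]$, so its mean decreases from $d/(d+2)$. This proves the first claim.

Next we show that $u^2q'''\le6q'$ for $u\le1/2$. With $\sigma=f_d'/f_d$, differentiation gives

$$u^2q'''/q'=2(\sigma F_d/f_d)^2+(b-1)\Lambda^2.$$

For $d=1$ this equals $\pi u^2(2+t)e^t$, which is less than $4$ because $t<1/2$.

For $d\ge2$ the density is log-concave. So $\sigma\le f_d/F_d$ and $-\sigma\le f_d/(1-F_d)\le f_d/F_d$, and the first term is at most $2$. The median of a gamma law is below its mean (Chen and Rubin, 1986), so $t\le d$. Using $\log w+1-w\le-(1-w)^2/2$, we obtain

$$\Lambda\le\int_0^1w^{b-1}e^{b(1-w)}\,dw=\frac1b+\int_0^1(we^{1-w})^b\,dw\le\frac1b+\sqrt{\frac\pi{2b}}.$$

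Thus $(b-1)\Lambda^2\le(1/2+\sqrt{\pi/2})^2<4$, as required.

Let $h(u)=u^2q'(u)=ut\Lambda$, which is strictly increasing. We have $uh''-4h'=u(u^2q'''-6q')\le0$, so $h$ is a concave function of $u^5$. Comparing it with its chord gives

$$q'(u)\ge a_0u^{-2}+a_1u^3\qquad\text{on }[x,y],$$

with $a_1>0$ and equality at both ends. The difference between the right and left sides of (11) is linear in $q'$. It vanishes for $u^{-2}$, and for $u^3$ it equals $(x+y)(y-x)^4/(4xy)>0$. This proves (11). □

For $k\le v$ and $d=v-k+1$, put $u_{k,v}=0$ if $(k-2)d\le4$. Otherwise let $u_{k,v}$ be the unique solution of $\kappa_d(u)=k$.

**Theorem 2** *Assume equal weights and covariance matrices in (1).*

*(a) Let $|J|=k\le v$, and let $\gamma$ range over a compact interval on which $u=K\gamma/k$ satisfies $u_{k,v}<u<1$. For all large $\Delta$ there is a continuous curve of nondegenerate local minima over this interval. Uniformly along it, as $\Delta\to\infty$, the shares on $J$ tend to $1/k$ and*

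$$T-1\to k-1+\frac{u\,q(u)}{F_{d+2}(q(u))}.\tag{12}$$

*(b) Fix $\gamma\le1/(2K)$ with $K\gamma\ne ku_{k,v}$ for all $k\le\min(K,v)$. For all large $\Delta$ there are no other local minima, and their number is exactly*

$$\sum_{k=1}^{\min(K,v)}\binom Kk\,\mathbf 1\{K\gamma>ku_{k,v}\}.$$

*Proof.* In the limit model take $S=I$. By Proposition 5, a full critical point has $V=\tau I$ for some $\tau>0$. Its $j$th section has probability $u_j=K\gamma p_j$ under group $j$. Put $s=K\gamma\tau$. Then $t_j=q(u_j)/\tau$, and

$$\frac{T}{K\gamma}=\frac1{u_j}+\frac{q(u_j)}s,\qquad\frac1{\omega_j}-\frac1{p_j^2}=(K\gamma)^2\Big\{\frac{q'(u_j)}s-\frac1{u_j^2}\Big\}.\tag{13}$$

There is exactly one critical point with equal shares. It has $u_j=u$ and $\tau=F_{d+2}(q(u))/u$. At this point $T=k+q(u)/\tau$ and

$$D(\delta)=k\{\kappa_d(u)-k\}|\delta|^2.$$

By Propositions 5 and 7, its Hessian is positive definite if $u>u_{k,v}$, and is not positive semidefinite if $u<u_{k,v}$. Proposition 3 and the inverse function theorem give (a). They also show that $L_\Delta$ has only one critical point in a fixed neighbourhood of each nondegenerate limit.

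For (b), consider a full critical point with $u_i=x<y=u_j$. Here $y\le K\gamma\le1/2$. The first identity in (13) gives

$$s=xy\,\frac{q(y)-q(x)}{y-x}.$$

The second identity and (11) then give

$$D(e_i-e_j)\le(K\gamma)^2\Big\{\frac{q'(x)+q'(y)}s-\frac1{x^2}-\frac1{y^2}\Big\}<0.$$

By Propositions 4 and 5, every sequence of local minima therefore has a subsequence converging to a point with equal shares and $u>u_{k,v}$. Local uniqueness shows that its terms eventually coincide with the minima in (a). □

Part (a) shows that every $(k,v)$ allowed by Theorem 1 occurs, including the three cases of equality in (2).

The thresholds can be very small. For example, $u_{3,7}\approx0.004$. Three distant equal groups in $\mathbb R^7$ thus have a bridge over all three even under 99% trimming.

More generally, $\kappa_d(u)\ge u/\max f_d\to\infty$ as $d\to\infty$. For fixed $K$ and $\gamma\le1/(2K)$, once $v$ and then $\Delta$ are large enough, there are exactly $2^K-1$ local minima, one for each nonempty set of groups.

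### 5.2 Consequences for the Forward Search

**Corollary 1** *Assume equal weights and covariance matrices, with $v,K\ge2$. Fix $0<\gamma_1<\gamma'<\gamma_2<2/K$, $\varepsilon>0$ and a sufficiently large $\Delta$. Almost surely, for all large $n$ and each pair of groups, there is a search started from $\lceil\gamma_1n\rceil$ observations with the following properties for $\gamma'n\le m\le\gamma_2n$. Each of the two groups supplies a proportion of the subset within $\varepsilon$ of $1/2$, and $d^2_{\min}(m)$ is within $\varepsilon$ of the right side of (12) with $k=2$ and $\gamma=m/n$.*

*Proof.* Since $u_{2,v}=0$, Theorem 2(a) provides a curve $A(\gamma)$ on $[\gamma_1,\gamma_2]$. Start from the observations with the smallest values of $Q_{A(\gamma_1)}$ and apply Proposition 2. □

The limit (12) diverges as $\gamma$ approaches $2/K$. For $K\ge3$, a bridging trajectory therefore rises above the curve of a single normal population, as a true group does near $\gamma=1/K$.

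Cerioli et al. (2019) use two safeguards, and they act differently on bridges. The convex hull constraint does not remove these trajectories when the anchor is the midpoint of the two centres, since that point stays inside the ellipsoid along the whole curve.

The bound on the eigenvalue ratio does remove them for large $\Delta$, since their ratio is of order $\Delta^2$. That bound is not affine invariant, however. An affine image of the same mixture makes a given bridge spherical and gives the true groups a ratio of order $\Delta^2$. A fixed bound then accepts that bridge and rejects the groups.

## 6 Concluding remarks

Heavy trimming and large separation do not make stable fits correspond one to one with groups. Already three distant equal groups in the plane, with centres not on a line, have six local minima for any fixed $\gamma\le1/6$. The difficulty is a local one. A bridge over $k$ groups has objective value $2(k-1)\log\Delta+O(1)$, so for $\gamma<\min\pi_j$ it is eventually not the global minimum. Comparing determinants across trajectories at a common small subset size is thus an affine invariant way to recognize bridges in this regime.

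Several questions remain. We have not bounded the separation that is needed as $\gamma\to0$, and model (1) has no background contamination. Theorem 1 leaves open the boundary $\rho_i/\rho_j=R_v$, and the case $(k-2)d=4$ for unequal groups with equal $\rho_j$. The exact count is proved only for $\gamma\le1/(2K)$. Finally, we have shown that bridges attract nearby searches, but we have not found the probability that a random start of $v+1$ observations reaches one.
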